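# Localization of nearly incompressible nonlocal gradient-based control problems: a critical bulk modulus and a frozen layer

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the bulk modulus $\kappa$ of a polyconvex nonlocal material may grow if its localization is to give classical incompressible elasticity. As the horizon $\delta$ tends to $0$, any growth $\kappa=e^{o(1/\delta)}$ is allowed. As the fractional parameter $s$ tends to $1$, the sharp threshold is $\kappa\sim(1-s)^{-2}$. At the threshold, an explicit nonlocal energy survives in the limit. Above it, a boundary layer of the body can no longer move. For convex bodies and every larger power of $(1-s)^{-1}$, this layer is exactly one interaction radius thick. The energy density needs no upper growth bound, so we also obtain both localizations for compressible materials whose energy blows up under total compression.

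## 1. Introduction

We study control problems whose state is the displacement of a nonlocal hyperelastic body and whose control is a body force:

$$
\begin{cases}
\min\{\mathcal F(u,g)\mid (u,g)\in H^{s,p,\delta}_0(\Omega_{-\delta};\mathbb R^n)\times Z_{\rm ad}\},\\[1mm]
u\in\operatorname{argmin}_v\ \displaystyle\int_\Omega \Big[W(I+D^s_\delta v)+\frac\kappa2\big(\det(I+D^s_\delta v)-1\big)^2\Big]dx-\langle g,v\rangle .
\end{cases}
$$

Here $D^s_\delta$ is the truncated fractional gradient of [4], the density $W$ is polyconvex, and $\kappa$ is the bulk modulus.

Cueto and Siktar [11] prove existence for control problems of this kind, with Mooney–Rivlin materials as their example of a polyconvex density. They then localize along two routes, $s\to1^-$ and $\delta\to0^+$, and reach the same local model along both. This second step assumes two-sided $p$-growth, which excludes their example.

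Mooney–Rivlin densities describe rubber, for which $\kappa$ is very large. In the local theory, letting $\kappa\to\infty$ gives the incompressible model [8]. This suggests the following question.

> How fast may $\kappa$ grow during localization if the limit is to be classical incompressible elasticity, and what is the limit when it grows faster?

The difficulty comes from the inner collar $\Omega\setminus\Omega_{-\delta}$. The displacement vanishes there, but its nonlocal gradient does not, so the collar stores volumetric energy. Linear theory does not detect this, because $\operatorname{div}u=0$ implies $\operatorname{tr}D^s_\delta u=0$ everywhere.

Let $R<\delta$ be the radius of the support of the kernel. Theorems 4.6 and 4.9 give the following answer.

| Regime | $\Gamma$-limit |
|---|---|
| $\delta\to0^+$, $\kappa\to\infty$, $\kappa=e^{o(1/\delta)}$ | incompressible elasticity on $\Omega$ |
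| $s\to1^-$, $\kappa=(1-s)^{-\beta}$, $0<\beta<2$ | incompressible elasticity on $\Omega_{-\delta}$ |
| $s\to1^-$, $\kappa=(1-s)^{-2}$ | the same, plus one half of the nonlocal energy (4.2) |
| $s\to1^-$, $\kappa=(1-s)^{-\beta}$, $\beta>2$, $\Omega$ convex | incompressible elasticity on $\Omega_{-\delta-R}$ |

In the last case, no admissible control moves the layer $\Omega_{-\delta}\setminus\Omega_{-\delta-R}$ in the limit. The effect resembles volumetric locking of finite elements [1].

Earlier localization theorems for these gradients treat quasiconvex densities of $p$-growth [9, 10, 11, 19]. For polyconvex densities, existence is proved in [5]. The closest localization result is [3], which concerns the Riesz gradient and obtains full $\Gamma$-convergence for $p>n$. The linearization theorems [6, 15] allow infinite energies, but their limits are quadratic, so smooth maps suffice for the upper bound. In nonlinear elasticity, approximation in energy by smooth maps is a well-known difficulty [2], and Lavrentiev gaps occur for some boundary value problems [13]. Our proof does not smooth the deformation, and to our knowledge it gives new results even for $\kappa=0$. Local control problems with polyconvex constraints are studied in [17].

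We rely on the identity $D^s_\delta u=\nabla(Q*u)$ and on the inverse of $Q*$, both taken from [4, 9]. Convolution equations for $Q$ on bounded domains also appear in [16]. Our first step turns the truncated inverse into one that is exact on a prescribed compact set. The frozen layer comes from the Titchmarsh–Lions theorem. To show that no second layer freezes, we let small vortices generate a prescribed stress, an idea borrowed from convex integration for the Euler equations [12].

Section 2 contains the notation and the linear tools. Section 3 states the control problem. Section 4 treats the two limits, and Section 5 lists what remains open.

## 2. Preliminaries and notation

### 2.1. Basic definitions

Throughout, $n\ge2$, $p\ge\max\{2,n-1\}$, $q\ge n/(n-1)$, and $\Omega\subset\mathbb R^n$ is bounded and open. For an open set $O$, put $O_{-r}=\{x\in O:\operatorname{dist}(x,\partial O)>r\}$. Functions are extended by zero, and divergences of matrices are taken by rows. We write $\omega_n=|B(0,1)|$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\hat f(\xi)=\int fe^{-ix\cdot\xi}dx$. For a compactly supported distribution,
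$$\|f\|_{-k}=\sup\{\langle f,\varphi\rangle:\|\varphi\|_{C^k}\le1\}.$$

**Assumption 2.1 (Kernel).** We have $w_\delta(x)=\bar w_\delta(|x|)$, where $\bar w_\delta\ge0$ is smooth and non-increasing. It equals a constant $a_0>0$ on $[0,b_0\delta]$ for some $b_0>0$, and its support is $[0,R]$ with $R<\delta$.

The kernel and the gradient are
$$\rho^s_\delta(x)=\frac{c_{n,s}w_\delta(x)}{|x|^{n-1+s}},\qquad c_{n,s}=\frac{2^s\Gamma(\frac{n+s+1}2)}{\pi^{n/2}\Gamma(\frac{1-s}2)},$$
$$D^s_\delta u(x)=\int\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,\rho^s_\delta(x-y)\,dy.$$
Complete $C_c^\infty(\mathbb R^n;\mathbb R^n)$ under $\|u\|_{L^p(\Omega+B(0,\delta))}+\|D^s_\delta u\|_{L^p(\Omega)}$. The elements vanishing outside $\Omega_{-\delta}$ form the space $\mathcal H=H^{s,p,\delta}_0(\Omega_{-\delta};\mathbb R^n)$.

By [4, Proposition 4.3], smooth functions satisfy
$$D^s_\delta u=\nabla(Q*u),\qquad Q(x)=c_{n,s}\int_{|x|}^\infty\bar w_\delta(t)\,t^{-n-s}\,dt. \tag{2.1}$$
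The function $Q\ge0$ has support $\overline B(0,R)$ and integral $\frac1n\int\rho^s_\delta$. By density, (2.1) holds for $u\in\mathcal H$, and then $Q*u\in W^{1,p}_0(\Omega)$. Conversely, mollification shows that $u\in\mathcal H$ whenever $u\in L^p$ has compact support in $\Omega_{-\delta}$ and $Q*u\in W^{1,p}$.

We use the two regimes of [11].

- **(S)** The horizon $\delta$ and the cut-off $w_\delta$ are fixed, with $a_0=1$, and $\alpha_j:=1-s_j\to0^+$. We put $U=\Omega_{-\delta}$.
- **(D)** The order $s\in(0,1)$ is fixed, $\delta_j\to0^+$, and $\rho^s_\delta=\delta^{-n}\rho^s_1(\cdot/\delta)$ with $\int\rho_1^s=n$. We put $U=\Omega$.

In both regimes, $U$ is assumed to be a connected Lipschitz domain. The corresponding kernels and spaces are $Q_j$ and $\mathcal H_j$. Constants do not depend on $j$, and statements are made for large $j$.

### 2.2. Functional analytic framework

**Lemma 2.2 (Inverse kernel).** There is a tempered distribution $P_j$ with $\hat P_j=1/\hat Q_j$, smooth and rapidly decreasing away from $0$. It has the following properties.

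a) With $\varrho_j=\alpha_j$ in (S) and $\varrho_j=\delta_j$ in (D),
$$|\hat P_j(\xi)-1|\le C\varrho_j\langle\xi\rangle,\qquad \|P_j*f-f\|_{L^p}\le C\varrho_j\|f\|_{W^{1,p}}.$$

b) For $r>0$, each derivative of $P_j$ is $O(\varepsilon_j)$ uniformly on $\{|x|\ge r\}$. Here $\varepsilon_j=\alpha_j$ in (S) and $\varepsilon_j=e^{-cr/\delta_j}$ in (D).

*Proof.* Let $S^m$ be the class of symbols with $|\partial^\beta a|\le C_\beta\langle\xi\rangle^{m-|\beta|}$. Away from $0$, the inverse transforms of a bounded subset of $S^m$ satisfy uniform Schwartz bounds.

*Regime (S).* We omit $j$. Since $\omega_nc_{n,s}=\alpha(1+O(\alpha))$, formula (2.1) gives $\int Q=1+O(\alpha)$ and
$$|\partial^\beta Q|\le C_\beta\,\alpha|x|^{\alpha-n-|\beta|},\qquad Q\ge c\alpha|x|^{\alpha-n}\ \text{ for }|x|\le b_0\delta/2 .$$
Fix $\xi$ and split $x^\beta Q$ with a smooth cut-off at $|x|\sim\langle\xi\rangle^{-1}$. The outer piece contributes $O(\alpha\langle\xi\rangle^{-\alpha-|\beta|})$ to the transform at $\xi$; for $|\xi|\ge1$ this follows from $|\beta|+1$ integrations by parts. If $\beta\ne0$, the $L^1$ norm of the inner piece obeys the same bound. If $\beta=0$, the inner piece has integral at least $c\langle\xi\rangle^{-\alpha}$, and replacing $e^{-ix\cdot\xi}$ by $1$ in it costs $O(\alpha\langle\xi\rangle^{-\alpha})$. Thus, for small $\alpha$,
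$$\hat Q\ge c\langle\xi\rangle^{-\alpha},\qquad|\partial^\beta\hat Q|\le C_\beta\,\alpha\langle\xi\rangle^{-\alpha-|\beta|}\quad(\beta\ne0). \tag{2.2}$$
Integrating from $0$ gives $|1-\hat Q|\le C\alpha\log(2+|\xi|)$. Hence $(1-\hat Q)/\alpha$ and $1/\hat Q$ are bounded in $S^{1/2}$, and $(\hat P-1)/\alpha$ is bounded in $S^1$. This proves b), and a) follows from Mikhlin's theorem.

*Regime (D).* Let $Q,P$ correspond to $\delta=1$. By [7], as restated in [10, Lemma 2.6], $\hat Q$ is smooth, positive, comparable to $\langle\xi\rangle^{s-1}$, and belongs to $S^{s-1}$. Since $\hat Q(0)=1$, we get $|\partial^\beta(\hat P-1)|\le C_\beta|\xi|^{1-|\beta|}$. Scaling and Mikhlin's theorem give a).

Apply the splitting above to $x^\beta(e^{\eta\cdot x}-1)Q$, with $|\beta|+2$ integrations by parts. This shows that $\hat Q(\cdot+i\eta)-\hat Q=O(|\eta|)$ in $S^{s-2}$. So $1/\hat Q$ is holomorphic in a tube around $\mathbb R^n$, and $1/\hat Q(\cdot+i\eta)$ is bounded in $S^1$ for small $\eta$. By a shift of contour, this symbol is the transform of $e^{\eta\cdot x}P$. Therefore all derivatives of $P$ decay at a fixed exponential rate on $\{|x|\ge1\}$. Scaling gives b). ∎

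The next result produces a nonlocal displacement whose nonlocal gradient agrees exactly with a given local gradient on a compact set.

**Proposition 2.3 (Exact realization).** Let $K\subset O$, with $K$ compact and $O$ bounded and open, and let $k\ge0$ be an integer. For every distribution $f$ supported in $K$ with $\|f\|_{-k}<\infty$, there are a distribution $\mu_j$ and a function $e_j\in C^\infty_c$ such that
$$Q_j*\mu_j=f+e_j,\qquad e_j=0\ \text{near }K,\qquad\|e_j\|_{C^2}\le C\varepsilon_j\|f\|_{-k}.$$
The $\mu_j$ are supported in a fixed compact subset of $O$. The number $\varepsilon_j$ is that of Lemma 2.2, for some $r$ depending on $K$ and $O$.

If $O\subset U$ and $f\in W^{1,p}$ is fixed, then $\mu_j\in\mathcal H_j$ and $\mu_j\to f$ in $L^p$.

*Proof.* Choose $\psi,\chi\in C_c^\infty(O)$ with $\psi=1$ near $K$ and $\chi=1$ near $\operatorname{supp}\psi$. For $f'$ supported in $\operatorname{supp}\psi$, set
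$$T_jf'=Q_j*\big((1-\chi)\,P_j*f'\big).$$
By Lemma 2.2 b), $T_jf'$ is smooth and $\|T_jf'\|_{C^2}\le C\varepsilon_j\|f'\|_{-k}$. A Neumann series therefore solves $f'=\psi T_j(f+f')$ among continuous functions supported in $\operatorname{supp}\psi$. Put $\mu_j=\chi\,P_j*(f+f')$. Then
$$Q_j*\mu_j=f+f'-T_j(f+f')=f-(1-\psi)T_j(f+f'),$$
which defines $e_j$. The last claim follows from $\mu_j=P_j*(f+e_j)$ and Lemma 2.2 a). ∎

### 2.3. Energies

**Assumption 2.4 (Energy density).** The function $W:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ is continuous, $W(I)=0$, and:

- **(W1)** $W(A)$ is a convex, lower semicontinuous function of the minors of $A$;
- **(W2)** $W(A)\ge c(|A|^p+|\operatorname{cof}A|^q)+\Theta(|\det A|)-C$, where $\Theta\ge0$ and $\Theta(t)/t\to\infty$ as $t\to\infty$;
- **(W3)** $W(A_1AA_2)\le C(1+|W(A)|)$ for all $A$ and all $A_1,A_2$ in a fixed neighborhood of $I$.

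Condition (W3) is modelled on Ball's stress bounds [2]. For $n=3$ and $p=q=2$, an example is, up to an additive constant,
$$W(A)=a|A|^2+b|\operatorname{cof}A|^2+(\det A)^2-d\log\det A,\qquad a,b,d>0,$$
with $W(A)=+\infty$ when $\det A\le0$.

Given $\kappa_j\in[0,\infty]$, define
$$\mathcal E_j(u)=\int_\Omega\Big[W(I+D^{s_j}_{\delta_j}u)+\frac{\kappa_j}2\big(\det(I+D^{s_j}_{\delta_j}u)-1\big)^2\Big]dx$$
for $u\in\mathcal H_j$, and $\mathcal E_j=+\infty$ elsewhere in $L^p(\Omega;\mathbb R^n)$. We set $\infty\cdot0=0$, so $\kappa_j=\infty$ means exact incompressibility.

We use the following theorem of Müller, Qi and Yan [18]. If $y\in W^{1,p}_{\rm loc}$, $\operatorname{cof}\nabla y\in L^q_{\rm loc}$ and $G\in C^1\cap W^{1,\infty}(\mathbb R^n;\mathbb R^n)$, then, in distributions,
$$\operatorname{div}\big((\operatorname{cof}\nabla y)^TG(y)\big)=(\operatorname{div}G)(y)\det\nabla y. \tag{2.3}$$
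We record two standard consequences.

**Proposition 2.5.**

a) Let $v\in W^{1,p}(\mathbb R^n;\mathbb R^n)$ vanish outside a bounded Borel set $E$. Put $y=\mathrm{id}+v$ and assume $\operatorname{cof}\nabla y\in L^q_{\rm loc}$. Then, for bounded Borel $f$,
$$\int_Ef(y)\det\nabla y\,dx=\int_Ef\,dx .$$
In particular $\int(\det\nabla y-1)=0$. If $\det\nabla y=1$ a.e., then $y$ maps almost all of $E$ into $E$ and preserves measure.

b) If $v_j\rightharpoonup v$ in $W^{1,p}_0(\Omega)$ and $\sup_j\int_\Omega W(I+\nabla v_j)<\infty$, then the minors of $I+\nabla v_j$ converge weakly in $L^1(\Omega)$ to those of $I+\nabla v$.

*Proof.* Every $f\in C^1_c$ equals $\operatorname{div}G$ for an admissible $G$, obtained by integrating in one variable. Subtract from (2.3) the same identity for $\mathrm{id}$, and integrate. This proves a) for $f\in C_c^1$, hence for bounded Borel $f$.

In b), minors of order at most $n-1$ converge in distributions because $p\ge n-1$. By (W2) they are bounded in reflexive Lebesgue spaces, and the determinants are equi-integrable. Pass to the limit in (2.3) and compare with (2.3) for $y=\mathrm{id}+v$. This identifies every weak limit of the determinants as $\det\nabla y$. ∎

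**Lemma 2.6 (Compactness).** Let $g_j$ be bounded in $L^{p'}$, and suppose that $\mathcal E_j(u_j)-\langle g_j,u_j\rangle\le C$. Along a subsequence, $u_j\to v$ in $L^p$ for some $v\in W^{1,p}_0(U)$, and
$$\int_UW(I+\nabla v)\le\liminf_j\int_\Omega W(I+D^{s_j}_{\delta_j}u_j).$$
If $\kappa_j\to\infty$, then $\det(I+\nabla v)=1$ a.e.

*Proof.* Put $v_j=Q_j*u_j\in W^{1,p}_0(\Omega)$. Lemma 2.2 gives $\|u_j-v_j\|_{L^p}\le C\varrho_j\|\nabla v_j\|_{L^p}$. By (W2), $v_j$ is then bounded in $W^{1,p}_0(\Omega)$. Along a subsequence, $u_j$ and $v_j$ have the same $L^p$ limit, which vanishes outside $U$. Now apply Proposition 2.5 b) and (W1). ∎

## 3. Optimal control

Let $Z_{\rm ad}$ be a nonempty box $\{\mathfrak a\le g\le\mathfrak b\}$, understood componentwise, with $\mathfrak a,\mathfrak b\in L^\infty(\Omega;\mathbb R^n)$. The cost is
$$\mathcal F(u,g)=\int_\Omega F(x,u)\,dx+\int_\Omega\Lambda|g|^{p'}dx .$$
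Here $F$ is a Carathéodory function with $|F(x,u)|\le C|u|^p+\ell(x)$ for some $\ell\in L^1$, and $\Lambda\in L^\infty$ has a positive lower bound.

**Problem 3.1.** Minimize $\mathcal F(u,g)$ over all $g\in Z_{\rm ad}$ and all minimizers $u$ of $\mathcal E_j-\langle g,\cdot\rangle$.

We call such a minimizer a *state* for $g$, and denote the optimal value by $m_j$.

**Proposition 3.2.** Every control has a state, and Problem 3.1 has a solution.

*Proof.* We follow [11, Section 3.3]. The space $\mathcal H_j$ is reflexive, satisfies a Poincaré inequality, and embeds compactly in $L^p$ [4]. By (2.1) and Proposition 2.5 b), $\mathcal E_j$ is sequentially weakly lower semicontinuous. It is coercive and $\mathcal E_j(0)=0$. Hence states exist and are bounded uniformly in $g\in Z_{\rm ad}$. The compact embedding shows that weak limits of admissible pairs are admissible, and that $\mathcal F$ is lower semicontinuous along such sequences. ∎

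## 4. Asymptotic analysis

All $\Gamma$-limits are taken in $L^p(\Omega;\mathbb R^n)$.

### 4.1. Local problems

Let $\mathcal E^{\rm loc}(v)=\int_UW(I+\nabla v)$ for $v\in W^{1,p}_0(U)$, and $+\infty$ otherwise. Let $\mathcal E^{\rm inc}(v)=\mathcal E^{\rm loc}(v)$ if in addition $\det(I+\nabla v)=1$ a.e., and $+\infty$ otherwise.

**Lemma 4.1 (Compact supports).** If $\mathcal E^{\rm loc}(v)<\infty$, there are $v_t$ with compact support in $U$ such that $v_t\to v$ in $W^{1,p}$ and $\mathcal E^{\rm loc}(v_t)\to\mathcal E^{\rm loc}(v)$ as $t\to0^+$. If $\det(I+\nabla v)=1$, the same holds for $v_t$.

*Proof.* We first construct an inward vector field with constant divergence in $U$. Cover $\partial U$ by finitely many cylinders in which, after a rotation, $U=\{x_n>\gamma(x')\}$ with $\gamma$ Lipschitz. In each cylinder take the field $\psi(x')\zeta(x_n)\mathbf e_n$, where $\psi,\zeta\ge0$ are cut-offs and $\zeta=1$ near the range of $\gamma$. For suitable $\psi$, the sum $V_0$ satisfies $V_0\cdot\nu\le-c_0<0$ a.e. on $\partial U$, where $\nu$ is the outer normal. Moreover, $\operatorname{div}V_0=0$ near $\partial U$.

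Take $\vartheta\in C_c^\infty(\mathbb R^n;[0,1])$ equal to $1$ near $\partial U$. Let $V_1$ be the gradient of its Newtonian potential, so that $\operatorname{div}V_1=\vartheta$ and $\|V_1\|_\infty\le C|\operatorname{supp}\vartheta|^{1/n}$. Put
$$a=-\int_U\operatorname{div}V_0\Big/\int_U(1-\vartheta).$$
If $|\operatorname{supp}\vartheta|$ is small, then $\|aV_1\|_\infty\le c_0/2$. On $U$, the function $-a(1-\vartheta)-\operatorname{div}V_0$ has compact support and mean zero. Since $U$ is connected, it equals $\operatorname{div}V_2$ for some $V_2\in C_c^\infty(U;\mathbb R^n)$.

The field $V=V_0-aV_1+V_2$, cut off far from $U$, satisfies $\operatorname{div}V=-a$ in $U$ and $V\cdot\nu\le-c_0/2$. Near each graph, $V\cdot\nabla(x_n-\gamma(x'))$ has a positive lower bound a.e. Therefore the flow of $V$ satisfies $\Phi_t(\overline U)\subset U$ for $t>0$, and $\det\nabla\Phi_t=e^{-at}$ on $U$.

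With $y=\mathrm{id}+v$, set $v_t=\Phi_t\circ y\circ\Phi_t^{-1}-\mathrm{id}$. It is supported in $\Phi_t(\overline U)$, tends to $v$ in $W^{1,p}$, and satisfies
$$(I+\nabla v_t)\circ\Phi_t=\nabla\Phi_t(y)\,\nabla y\,(\nabla\Phi_t)^{-1}.$$
The energies converge by (W3) and dominated convergence. If $\det\nabla y=1$, then $y\in U$ a.e. on $U$ by Proposition 2.5, so the factors $e^{-at}$ and $e^{at}$ cancel. ∎

**Proposition 4.2 (Recovery sequences).** If $\kappa_j\equiv0$, then $\Gamma\text{-}\limsup\mathcal E_j\le\mathcal E^{\rm loc}$. If $\kappa_j\alpha_j^2\to0$ in (S), or $\delta_j\log(1+\kappa_j)\to0$ in (D), then $\Gamma\text{-}\limsup\mathcal E_j\le\mathcal E^{\rm inc}$.

*Proof.* The upper $\Gamma$-limit is lower semicontinuous. By Lemma 4.1, it suffices to treat $v$ of finite energy with compact support $K\subset U$. Apply Proposition 2.3 with $f=v$ and $O=U$. Since $v$ and $e_j$ have disjoint supports, in either case
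$$\mathcal E_j(\mu_j)=\mathcal E^{\rm loc}(v)+\int_\Omega W(I+\nabla e_j)+O(\kappa_j\varepsilon_j^2).$$
The last two terms tend to $0$. ∎

### 4.2. Convergence results as $s\to1^-$

#### 4.2.1. $\Gamma$-convergence of the energies

We work in regime (S). Away from the origin, $Q_j/\alpha_j$ converges with all derivatives to
$$Q_*(x)=\omega_n^{-1}\int_{|x|}^\infty\bar w_\delta(t)\,t^{-n-1}dt.$$
For $v\in W^{1,2}_0(U;\mathbb R^n)$ and $x\notin\overline U$, define
$$\mathcal Tv(x)=\int_U\nabla Q_*(x-z)\cdot v(z)\,dz=-\frac1{\omega_n}\int_U\frac{w_\delta(x-z)\,(x-z)\cdot v(z)}{|x-z|^{n+2}}\,dz, \tag{4.1}$$
$$\mathcal S(v)=\int_{\mathbb R^n\setminus U}|\mathcal Tv|^2dx+\frac1{|U|}\Big(\int_{\mathbb R^n\setminus U}\mathcal Tv\,dx\Big)^2. \tag{4.2}$$
The first term measures the change of volume in the collar. The second is the cost of compensating for it inside $U$. Finally, put
$$U^\flat=\{x:\overline B(x,R)\subset\operatorname{conv}\overline U\}.$$
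This set is compact and convex, possibly empty. If $U$ is convex, it agrees with $U_{-R}=\Omega_{-\delta-R}$ up to a null set.

**Lemma 4.3 (Frozen layer).** The functional $\mathcal S$ is continuous on $W^{1,2}_0(U)$. If $\mathcal E^{\rm inc}(v)<\infty$ and $\mathcal S(v)=0$, then $v=0$ a.e. outside $U^\flat$.

*Proof.* Let $\varphi\in L^2(\mathbb R^n\setminus U)$ have maximal function $\varphi^*$. For $z\in U$,
$$\int|\varphi(x)||x-z|^{-n-1}dx\le C\,\frac{\varphi^*(z)}{\operatorname{dist}(z,\partial U)}.$$
The maximal theorem and Hardy's inequality give $\|\mathcal Tv\|_{L^2}\le C\|\nabla v\|_{L^2}$. Since $\mathcal Tv$ vanishes outside $\Omega$, the functional $\mathcal S$ is continuous.

Now let $\mathcal E^{\rm inc}(v)<\infty$ and $\mathcal S(v)=0$. Extend $Q_*$ to the distribution $\varphi\mapsto\int Q_*(\varphi-\varphi(0))$, whose support is $\overline B(0,R)$. Then $Q_**\operatorname{div}v$ is supported in $\overline U$. The Titchmarsh–Lions theorem [14, Theorem 4.3.3] states that convex hulls of supports add under convolution of compactly supported distributions. Hence $\operatorname{supp}\operatorname{div}v\subset U^\flat$.

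Let $\{x\cdot\xi>a\}$ be a half-space disjoint from $U^\flat$, and put $f(x)=(x\cdot\xi-a)_+^2$. Then $\int\nabla f\cdot v=-\int f\operatorname{div}v=0$. Since $\mathrm{id}+v$ preserves measure on $U$,
$$\int_U\big[f(x+v)-f(x)-\nabla f(x)\cdot v\big]dx=0.$$
The integrand is non-negative by convexity, so it vanishes a.e. This forces $v\cdot\xi=0$ a.e. on the half-space. Use all such half-spaces with rational $(\xi,a)$. At each $x\notin U^\flat$, the normals of those containing $x$ span $\mathbb R^n$. Thus $v=0$ a.e. outside $U^\flat$. ∎

To show that nothing more freezes, we need recovery sequences that are incompressible to every order in $\alpha_j$. They are built from the following maps.

**Lemma 4.4 (Volume-preserving maps with prescribed moments).** Let $Y=(0,1)^n$, $L\in\mathbb N$ and $\gamma=n+10$. There is $C=C(n,L)$ with the following property. Suppose that $A\in L^\infty(Y;\mathbb R^{n\times n})$ satisfies $|A|\le1$ and $\operatorname{sym}A\ge\sigma I$ with $0<\sigma\le1$. If $0<t\le\sigma^\gamma/C$, there is $\phi\in C_c^\infty(Y;\mathbb R^n)$ such that
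$$\det(I+\nabla\phi)=1,\qquad\|\phi\|_{C^1}\le Ct\sigma^{-\gamma},\qquad\int_Y\phi\cdot\pi=-t^2\int_YA:\nabla\pi$$
for every vector polynomial $\pi$ of degree at most $L$.

*Proof.* Let $\mathcal V$ be the space of linear functionals on these polynomials that vanish on constants. Define $[A]\in\mathcal V$ by $[A](\pi)=-\int_YA:\nabla\pi$. The map $A\mapsto[A]$ is onto, so it has a linear right inverse $\mathcal R:\mathcal V\to L^\infty$.

Fix a divergence-free $z^0\in C_c^\infty(B(0,\frac14);\mathbb R^n)$ whose moments up to order $L$ vanish, with $\int z^0\otimes z^0=2I$. To obtain it, apply $\partial_1^{L+1}$ to a nonzero divergence-free test field. Add rotated copies with disjoint supports until $\int z^0\otimes z^0$ is definite. Then normalize by a linear change of variables and a scalar factor.

Consider any $A'$ with $|A'-A|\le\sigma/2$. Divide $Y$ into cubes $Y_i$ with centers $x_i$ and side $r\in[c_1\sigma/2,c_1\sigma]$, where $c_1$ will be small. Let $G_i$ be the positive square root of the mean of $\operatorname{sym}A'$ on $Y_i$, and put
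$$z(x)=\sum_i(\det G_i)^{-1/2}\,G_i\,z^0\big(G_i^{-1}(x-x_i)/r\big).$$
The $i$-th term is supported in $Y_i$. The field $z$ is divergence-free, has vanishing moments up to order $L$, and satisfies
$$\frac12\int_{Y_i}z\otimes z=\int_{Y_i}\operatorname{sym}A',\qquad\|z\|_{C^2}\le C(c_1)\,\sigma^{-n/4-3}.$$
Let $B$ be the product of a fixed non-negative bump in $Y$ with a skew matrix polynomial of degree at most $L$. Choose the polynomial so that $B$ has the same moments up to order $L$ as the skew part of $A'$. Then $\|B\|_{C^3}\le C$.

The field $V=tz+t^2\operatorname{div}B$ is divergence-free. Let $\mathrm{id}+\phi$ be its time-one map. It preserves volume, so $\int\phi=0$, and $\|\phi\|_{C^1}\le Ct\sigma^{-\gamma}$. Expanding the flow gives
$$\phi=tz+t^2\operatorname{div}\big(\tfrac12z\otimes z+B\big)+O\big(t^3\sigma^{-3n/4-9}\big).$$
Therefore, as elements of $\mathcal V$,
$$t^{-2}\langle\phi,\cdot\rangle=[A']+\mathrm{Err}(A'),\qquad|\mathrm{Err}(A')|\le Cc_1\sigma+C(c_1)\,t\sigma^{1-\gamma},$$
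and $\mathrm{Err}$ is continuous in $A'$.

The map $\xi\mapsto-\mathrm{Err}(A+\mathcal R\xi)$ is defined on a ball of radius $c\sigma$ in $\mathcal V$, with $c=c(n,L)$. Choose first $c_1$ and then $t\sigma^{-\gamma}$ small, so that it maps this ball into itself. Brouwer's theorem gives a fixed point $\xi$. For $A'=A+\mathcal R\xi$ we obtain $t^{-2}\langle\phi,\cdot\rangle=[A]$. ∎

It matters below that $\gamma$ does not depend on $L$.

**Proposition 4.5 (Incompressibility to every order).** Let $\mathcal E^{\rm inc}(v)<\infty$, with $v$ supported in a compact convex set $K$ such that $K+\overline B(0,R)\subset U$. For every integer $N\ge1$ there are $u_j\in\mathcal H_j$ with $u_j\to v$ in $L^p$ and
$$Q_j*u_j=v+\phi_j+e_j .$$
The three terms have pairwise disjoint supports, and
$$\det(I+\nabla\phi_j)=1,\qquad\|\phi_j\|_{C^1}\to0,\qquad\|e_j\|_{C^1}\le C\alpha_j^N .$$

*Proof.* We omit $j$. Put $d=\operatorname{dist}(\cdot,K)$, and choose $\eta\in(0,R)$ with $\{d\le R+8\eta\}\subset U$. Set
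$$h=\alpha^{1/(8\gamma)},\qquad\tau=h^3,\qquad L=16\gamma N .$$

*Step 1: $v$ is the divergence of a matrix distribution with non-negative symmetric part.* Define a positive semidefinite matrix measure $\Sigma$ by
$$\langle\Sigma,\Psi\rangle=\int_K\int_0^1(1-t)\,\Psi(x+tv):v\otimes v\,dt\,dx .$$
It is supported in $K$, by Proposition 2.5 and convexity. For smooth scalar $f$, Taylor's formula gives
$$0=\int_K[f(x+v)-f(x)]\,dx=\int v\cdot\nabla f+\langle\Sigma,\nabla^2f\rangle .$$
So $v-\operatorname{div}\Sigma$ annihilates gradients. Place the origin in $K$. Every smooth field $\varphi$ differs by a gradient from $\int_0^1t(\nabla\varphi-\nabla\varphi^T)(tx)\,x\,dt$. Hence $v-\operatorname{div}\Sigma=\operatorname{div}B$ for a skew distribution $B$ of order at most one, supported in $K$. With $A_0=\Sigma+B$, we have
$$v=\operatorname{div}A_0,\qquad\operatorname{sym}A_0\ge0 .$$

*Step 2: we realize $A_0$ up to a remainder with the same sign.* Choose smooth functions $\zeta_0,\chi_0$ with values in $[0,1]$ as follows:

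- $\zeta_0=0$ on $\{d\le\eta\}$, and $\zeta_0=1$ on $\{d\ge2\eta\}$;
- $\chi_0=1$ on $\{4\eta\le d\le6\eta\}$, and $\chi_0$ is supported in $\{3\eta\le d\le7\eta\}$.

Put $\zeta=\zeta_0^L$, $\chi=\chi_0^L$ and $b=\zeta\cdot(Q*\chi)$. Apply Proposition 2.3 to
$$f=A_0-\tau(1-\zeta)(Q*\chi)I,$$
with compact set $\{d\le4\eta\}$ and open set $\{d<5\eta\}$. We obtain $Q*\mu=f+E$, where $|E|\le C\alpha$ and $E$ is supported in $\{4\eta\le d\le R+5\eta\}$. Thus
$$Q*(\mu+\tau\chi I)=A_0+A_1,\qquad A_1:=\tau bI+E. \tag{4.3}$$
The field $A_1$ is smooth and supported in $\{\eta\le d\le R+7\eta\}$. We claim that
$$\begin{aligned}&b\ge\tfrac12&&\text{on }\{4\eta\le d\le6\eta\},\\ &b\ge c\alpha,\quad\operatorname{sym}E\ge-C\alpha^2I&&\text{on }\{6\eta\le d\le R+5\eta\}.\end{aligned} \tag{4.4}$$

The first bound holds because $Q*\chi\to\chi$ uniformly. Each point of the second set lies within $R-\eta$ of a point where $\chi=1$, and $Q\ge c\alpha$ on $B(0,R-\eta/2)$. This gives $b\ge c\alpha$.

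For the last bound, write
$$\mu-A_0=\big[P*(f+E)-(f+E)\big]+(f-A_0)+E .$$
By Lemma 2.2 a), the bracket is $O(\alpha)$ in a fixed negative Sobolev space. So is $f-A_0$, because the supports of $1-\zeta$ and $\chi$ are separated, and so is $E$. Now $\mu-A_0$ is supported in $\{d\le5\eta\}$, and all derivatives of $Q$ are $O(\alpha)$ away from $0$. On $\{d\ge6\eta\}$ we conclude that
$$E=Q*\mu=Q*A_0+O(\alpha^2).$$
Since $\operatorname{sym}(Q*A_0)=Q*\Sigma\ge0$, this proves (4.4).

*Step 3: we replace $\operatorname{div}A_1$ by vortices.* Put $m=\tau b+\alpha^N$ and $\tilde A=mI+E=A_1+\alpha^NI$. Since $\alpha/\tau\to0$, (4.4) gives
$$\operatorname{sym}\tilde A\ge\tfrac12mI\ \text{ everywhere},\qquad m\ge c\tau\alpha\ \text{ wherever }E\ne0 .$$
By Hölder's inequality,
$$|\nabla(Q*\chi)|\le C\,Q*\chi^{1-1/L}\le C(Q*\chi)^{1-1/L}.$$
Also $|\nabla\zeta|\le C\zeta^{1-1/L}$. It follows that $|\nabla m|\le Cm^{1-1/L}\le Ch^{-1/2}m$. So $m$ varies by a factor of at most $2$ on any cube of side $h$.

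Take the cubes of a grid of mesh $h$ that meet $\operatorname{supp}A_1$. They lie in $\{\eta/2\le d\le R+8\eta\}$. On each such cube put
$$a=\max|\tilde A|,\qquad\sigma=\frac{\min m}{2a},\qquad t=\frac{\sqrt a}h .$$
If $|E|\le m$ throughout the cube, then $\sigma\ge c$ and $t\le Ch^{1/2}$. Otherwise $c\tau\alpha\le m\le C\alpha$ on the cube. In that case $a\le C\alpha$ and $\sigma\ge c\tau$, so
$$t\sigma^{-\gamma}\le C\alpha^{1/2}h^{-1-3\gamma}=Ch^{\gamma-1}.$$
In both cases $t\sigma^{-\gamma}\le Ch^{1/2}$.

We may therefore apply Lemma 4.4 to $\tilde A/a$, transported to $Y$. If the cube is $x_0+hY$, rescale the resulting map to $h\phi((x-x_0)/h)$. The sum over all cubes, again called $\phi$, satisfies $\det(I+\nabla\phi)=1$ and $\|\phi\|_{C^1}\le Ch^{1/2}$. On each cube, $\int\phi\cdot\pi=-\int\tilde A:\nabla\pi$ for polynomials of degree at most $L$. Taylor expansion of a test function on each cube now gives
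$$\|\phi-\operatorname{div}A_1\|_{-(L+1)}\le C(h^L+\alpha^N)\le C\alpha^N .$$

*Step 4: we realize the difference.* Apply Proposition 2.3 to $\phi-\operatorname{div}A_1$, with compact set $\{d\le R+8\eta\}$ and open set $U$. This gives
$$Q*\mu'=\phi-\operatorname{div}A_1+e,$$
where $e$ vanishes near that compact set and $\|e\|_{C^1}\le C\alpha^N$. Put $u=\operatorname{div}(\mu+\tau\chi I)+\mu'$. It has compact support in $U$, and (4.3) gives $Q*u=v+\phi+e$. Lemma 2.2 a) shows that $u\in L^p$, hence $u\in\mathcal H_j$, and that $u\to v$ in $L^p$. ∎

We can now prove the main result.

**Theorem 4.6 ($\Gamma$-convergence as $s\to1^-$).** Let Assumptions 2.1 and 2.4 hold in regime (S).

a) If $\kappa_j\equiv0$, then $\mathcal E_j\xrightarrow{\Gamma}\mathcal E^{\rm loc}$.

b) If $\kappa_j\to\infty$ and $\kappa_j(1-s_j)^2\to\lambda\in[0,\infty)$, then
$$\mathcal E_j\xrightarrow{\ \Gamma\ }\mathcal E^\lambda:=\mathcal E^{\rm inc}+\frac\lambda2\,\mathcal S .$$

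c) If $\kappa_j(1-s_j)^2\to\infty$, with $\kappa_j=\infty$ allowed, then every cluster point of a sequence with bounded energy is incompressible and vanishes a.e. outside $U^\flat$.

d) In case c), suppose also that $U$ is convex and that $\kappa_j\le(1-s_j)^{-N}$ for some $N$. Then the $\Gamma$-limit equals $\mathcal E^{\rm inc}(v)$ if $v=0$ a.e. outside $\Omega_{-\delta-R}$, and $+\infty$ otherwise.

*Proof.* Part a) and the case $\lambda=0$ follow from Lemma 2.6 and Proposition 4.2. Assume from now on that $\kappa_j\alpha_j^2\to\lambda\in(0,\infty]$.

*Lower bound.* Let $u_j\to v$ with bounded energy, and put
$$\theta_j=\alpha_j^{-1}\big(\det(I+D^{s_j}_\delta u_j)-1\big).$$
These functions are supported in $\Omega$ and bounded in $L^2$. By Proposition 2.5 they have integral zero. Let $\theta$ be a weak limit of a subsequence.

Outside $\overline U$ we have $\alpha_j^{-1}\nabla(Q_j*u_j)\to\nabla(Q_**v)$ locally uniformly. Expanding the determinant gives $\theta=\mathcal Tv$ there. Hence $\int_U\theta=-\int_{\mathbb R^n\setminus U}\mathcal Tv$, and the Cauchy–Schwarz inequality on $U$ yields
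$$\liminf_j\int\theta_j^2\ge\int\theta^2\ge\mathcal S(v).$$
The penalty equals $\frac12\kappa_j\alpha_j^2\int\theta_j^2$. Together with Lemma 2.6, this proves the lower bound in b). If $\lambda=\infty$, it gives $\mathcal S(v)=0$. Lemmas 2.6 and 4.3 then prove c) and the lower bound in d).

*Upper bound in b).* By Lemma 4.1 and the continuity of $\mathcal S$, we may assume that $\mathcal E^{\rm inc}(v)<\infty$ and that $v$ has compact support $K\subset U$. Put $y=\mathrm{id}+v$. Let $Q_j*\mu_j=v+e_j$ be given by Proposition 2.3 with $O=U$.

It suffices to prove the upper bound along a further subsequence of any given subsequence. Since $e_j/\alpha_j$ is bounded in $C^2$, we may assume that $e_j/\alpha_j\to e_*$ in $C^1$. The limit has compact support and vanishes near $K$. Outside $\overline U$ we have $e_j=Q_j*\mu_j$, so $\operatorname{div}e_*=\mathcal Tv$ there.

Fix $Z\in C_c^\infty(U;\mathbb R^n)$. Apply Proposition 2.3 to $Z\circ y$ on $K\cup\operatorname{supp}Z$, obtaining $Q_j*\tilde\mu_j=Z\circ y+\tilde e_j$. Set $u_j=\mu_j+\alpha_j\tilde\mu_j$. Then $u_j\to v$ and
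$$I+D^{s_j}_\delta u_j=\begin{cases}(I+\alpha_j\nabla Z(y))\nabla y&\text{on }K,\\ I+\alpha_j\nabla Z+\nabla e_j+\alpha_j\nabla\tilde e_j&\text{outside }K.\end{cases}$$
By (W3), the integrals of $W$ converge to $\mathcal E^{\rm inc}(v)$. Moreover, $\theta_j\to(\operatorname{div}Z)\circ y+\operatorname{div}e_*$ in $L^\infty$. As $y$ preserves measure on $K$,
$$\mathcal E_j(u_j)\to\mathcal E^{\rm inc}(v)+\frac\lambda2\int|\operatorname{div}Z+\operatorname{div}e_*|^2 .$$
Since $U$ is connected, the functions $\operatorname{div}Z$ are dense among the functions of mean zero in $L^2(U)$. Also $\int\operatorname{div}e_*=0$. The infimum over $Z$ of the last integral is therefore $\mathcal S(v)$.

*Upper bound in d).* If $U_{-R}$ is empty, take $u_j=0$. Otherwise apply Lemma 4.1 on the convex domain $U_{-R}$. This reduces the claim to $v$ supported in a compact convex subset of $U_{-R}$. Taking $N$ to be a positive integer, Proposition 4.5 gives
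$$\mathcal E_j(u_j)=\mathcal E^{\rm inc}(v)+o(1)+O(\kappa_j\alpha_j^{2N})\to\mathcal E^{\rm inc}(v).\qquad∎$$

#### 4.2.2. Convergence of states and controls

Suppose that $\mathcal E_j\xrightarrow{\Gamma}\mathcal E$, and let $\mathcal M(g)$ be the set of minimizers of $\mathcal E-\langle g,\cdot\rangle$. The *limit problem* is Problem 3.1 with $\mathcal E$ in place of $\mathcal E_j$. The argument of [11] then applies, in either regime.

**Corollary 4.7.** Optimal pairs $(\bar u_j,\bar g_j)$ have a subsequence with $\bar u_j\to\bar u$ in $L^p$ and $\bar g_j\rightharpoonup\bar g$ in $L^{p'}$, where $\bar u\in\mathcal M(\bar g)$. Moreover,
$$\inf_{g\in Z_{\rm ad}}\ \inf_{u\in\mathcal M(g)}\mathcal F(u,g)\le\liminf_jm_j\le\limsup_jm_j\le\inf_{g\in Z_{\rm ad}}\ \sup_{u\in\mathcal M(g)}\mathcal F(u,g).$$
If some optimal control of the limit problem has a unique state, then $m_j$ converges to the optimal value of that problem, and every such $(\bar u,\bar g)$ is optimal.

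*Proof.* Let $u_j$ be states for controls $g_j\in Z_{\rm ad}$. Comparison with $0$ and Lemma 2.6 give a subsequence with $u_j\to u$ and $g_j\rightharpoonup g$. The load terms converge along every strongly convergent sequence, so $\Gamma$-convergence gives $u\in\mathcal M(g)$. Applied to optimal pairs, this yields the first claim and, by lower semicontinuity of $\mathcal F$, the first inequality. Applied to constant controls, it yields the last inequality. Under the uniqueness assumption the two outer quantities coincide. ∎

The threshold is also sharp for the states themselves.

**Corollary 4.8 (Failure of the classical limit).** Suppose that $\kappa_j(1-s_j)^2\to\lambda\in(0,\infty]$ and that $W$ is differentiable at $I$.

a) There are arbitrarily small smooth loads $g$ for which no cluster point of the nonlocal states minimizes $\mathcal E^{\rm inc}-\langle g,\cdot\rangle$.

b) Let $\lambda=\infty$, and let $Z_{\rm ad}$ contain an $L^\infty$ ball around $0$. For a suitable tracking cost, $\liminf_jm_j$ is strictly larger than the optimal value of the classical incompressible control problem.

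*Proof.* By Jensen's inequality and Proposition 2.5, $\mathcal E^{\rm inc}\ge0$. The open set $U\setminus U^\flat$ is nonempty, because extreme points of $\operatorname{conv}\overline U$ lie in $\overline U\setminus U^\flat$. Choose a small, nonzero, divergence-free $g_0\in C_c^\infty(U\setminus U^\flat;\mathbb R^n)$.

The flow of $g_0$ gives incompressible displacements $v_t=tg_0+O(t^2)$ in $C^1$. Since $\int\nabla v_t=0$, we have $\mathcal E^{\rm inc}(v_t)=o(t)$. Hence $\min(\mathcal E^{\rm inc}-\langle g_0,\cdot\rangle)<0$. In particular, no minimizer $u_0$ vanishes on $U\setminus U^\flat$. By Theorem 4.6 c), this proves a) for $\lambda=\infty$.

For $\lambda<\infty$, consider the concave functions $\varphi_\lambda(t)=\min(\mathcal E^\lambda-t\langle g_0,\cdot\rangle)$ and $\varphi_0$. Both vanish at $0$. Suppose that the two problems share a minimizer for every $t\in[0,1]$. Then $\varphi_\lambda$ and $\varphi_0$ share a supergradient at each such $t$, so $\varphi_\lambda(1)=\varphi_0(1)$. The common minimizer at $t=1$ has $\mathcal S=0$, and by Lemma 4.3 it vanishes on $U\setminus U^\flat$. This is impossible, so a) holds with $g=tg_0$ for some $t$.

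For b), take $F(x,u)=|u-u_0(x)|^p$ and a constant $\Lambda$. The classical optimal value is at most $\Lambda\|g_0\|_{L^{p'}}^{p'}$. Theorem 4.6 c) gives
$$\liminf_jm_j\ge\int_{U\setminus U^\flat}|u_0|^p>0 .$$
It remains to choose $\Lambda$ small. ∎

The proof of b) uses only a bound on the energy of the states. The gap therefore persists if states are replaced by quasi-minimizers with a fixed tolerance, the relaxation used in [19] to restore convergence under $p$-growth.

### 4.3. Convergence results as $\delta\to0^+$

**Theorem 4.9 ($\Gamma$-convergence as $\delta\to0^+$).** Let Assumptions 2.1 and 2.4 hold in regime (D).

a) If $\kappa_j\equiv0$, then $\mathcal E_j\xrightarrow{\Gamma}\mathcal E^{\rm loc}$.

b) If $\kappa_j\to\infty$ and $\delta_j\log\kappa_j\to0$, then $\mathcal E_j\xrightarrow{\Gamma}\mathcal E^{\rm inc}$.

In both cases the conclusions of Corollary 4.7 hold.

*Proof.* Lemma 2.6 gives compactness and the lower bounds. Proposition 4.2 gives the upper bounds. ∎

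## 5. Conclusion and future work

For the compressible polyconvex materials considered here, both localizations give the classical energy without an upper growth bound. For nearly incompressible materials they differ. The vanishing horizon tolerates any subexponential bulk modulus. The fractional limit changes at $\kappa\sim(1-s)^{-2}$, and on convex bodies we have identified it for every power law.

Three cases are not settled here.

- For exact incompressibility and $s\to1^-$, Theorem 4.6 c) shows that the layer freezes. We have no matching recovery sequence, since Proposition 4.5 gives every finite order but not an exact solution.
- For $\delta\to0^+$, we do not know whether any restriction on $\kappa$ is necessary.
- For non-convex bodies above the threshold, we prove that $U\setminus U^\flat$ freezes, but we do not determine the whole frozen set.
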